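# Nonconvex flexible sparsity regularization with M-matrices: Sharp rates for the monotone schemes and the critical exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly reweighting schemes for the penalty $\sum_k|x_k|^{p_k}$ can converge near a global minimizer, when $A^*A$ is an M-matrix and $A^*y\ge 0$. The answer changes at the exponent $2/3$. If $p_k\le p<2/3$, the local convergence factor of the reweighted quadratic scheme is at most $8p(2-p)/(2+p)^2$, and that of the reweighted $\ell^1$ scheme is at most $8p(1-p)/(2-p)^2$. These bounds do not depend on the dimension, the matrix, the data or the regularization parameter, and they are sharp. The worst factor approaches $1$ polynomially in the number of nonzero entries if $p=2/3$, and exponentially if $p>2/3$. The main tool is a sharp Hardy inequality for global minimizers.

## 1. Introduction

This paper is about the speed of reweighting methods for the problem
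$$
\min_x\; J(x)=\tfrac12\|Ax-y\|^2+\alpha\sum_k|x_k|^{p_k},\qquad \alpha>0,\quad p_k\in(0,1). \tag{1.1}
$$
Coefficient-dependent exponents were studied in [11], and Ghilli, Lorenz and Resmerita [7] analysed two monotone schemes for (1.1). The first solves a sequence of quadratic problems and goes back, for a fixed exponent, to [10, 6]. The second solves a sequence of weighted $\ell^1$ problems. It is shown in [7] that cluster points are stationary. The experiments there include a problem in which $A^*A$ is an M-matrix, and they indicate that iteration counts depend on the exponents. No rate is proved, and the M-matrix structure plays no part in the analysis.

The following is known about rates for a fixed exponent. At a local minimizer, the Hessian of $J$ on the support is positive semidefinite [4], and in fact positive definite [9, Theorem 3.2]. This gives linear convergence of many descent methods [9]. Rates for reweighted $\ell^1$ methods also follow from the Kurdyka–Łojasiewicz property [16], and local convergence factors of half-quadratic schemes are studied in [14, 1]. The constants in these results depend on the instance. The explicit rates in [5] concern equality-constrained recovery under a null space property.

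At local minimizers some dependence on the instance is unavoidable, even with one unknown. The regularization theory, however, concerns global minimizers. This suggests a question about the M-matrix example of [7]: *do the exponents alone control the rate at a global minimizer?*

We show that, for $A^*y\ge0$, an upper bound $p$ on the exponents gives a uniform rate exactly when $p<2/3$. The best bounds for the local convergence factors of the $\ell^1$ scheme and the quadratic scheme are then
$$
\rho_1(p)=\frac{8p(1-p)}{(2-p)^2}=1-\Big(\frac{2-3p}{2-p}\Big)^2,\qquad
\rho_2(p)=\frac{8p(2-p)}{(2+p)^2}=1-\Big(\frac{2-3p}{2+p}\Big)^2. \tag{1.2}
$$
For example, $\rho_1(0.1)<0.2$ and $\rho_2(0.1)<0.35$. For a constant exponent $p<2/3$, the underlying inequality says that every global minimizer $\bar x$ satisfies
$$
\|Av\|^2\ \ge\ \frac{(2-p)^2}{8}\,\alpha\sum_{\bar x_k\ne0}\bar x_k^{\,p-2}v_k^2
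\qquad\text{whenever }\operatorname{supp}v\subset\operatorname{supp}\bar x .
$$
The second-order conditions of [4, 9] give the smaller constant $p(1-p)$, which leaves no uniform gap. For flexible exponents we bound each eigenvalue of the linearized iteration in terms of one exponent. We also show that (1.2) gives the exact mesh limit of the factors for the discrete Laplacian, provided the limiting solution has a flat free boundary point. We are not aware of earlier results of this kind.

The proof borrows two ideas. Averaging truncations over all levels is the method behind Maz'ya's capacitary inequality [13]. Our truncation is an explicit travelling wave, and the threshold $2/3$ is an instance of the transition between pushed and pulled fronts. See [8] for the classical explicit example and [3, 12] for the variational theory.

The paper is organized as follows. Section 2 introduces the convergence factors and rewrites $J$ around a minimizer. Section 3 proves the Hardy inequality. Section 4 treats the quadratic scheme, the sharpness of the bounds and the Laplacian. Section 5 treats the $\ell^1$ scheme.

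## 2. Variational regularization with M-matrices

Let $A:\ell^2\to Y$ be linear and bounded, where $Y$ is a real Hilbert space and the index set is $\{1,2,\dots\}$ or a finite part of it. Put $f=A^*y$. Products, powers and inequalities of vectors are componentwise. The first of the following assumptions is always in force. The second is used where stated.

(A1) $0<\inf_kp_k\le\sup_kp_k<1$.

(A2) $\langle Ae_j,Ae_k\rangle\le0$ for $j\ne k$, and $f\ge0$.

From now on, *minimizer* means nonzero global minimizer. If $\bar x$ is a minimizer and $\bar x_k\neq0$, then $|(f-A^*A\bar x)_k|=\alpha p_k|\bar x_k|^{p_k-1}$. Hence the support $S$ of $\bar x$ is finite, as observed in [11, 7]. On $\mathbb R^S$ define
$$
Q=(\langle Ae_j,Ae_k\rangle)_{j,k\in S},\qquad
W=\operatorname{diag}(\alpha p_k|\bar x_k|^{p_k-2}),\qquad
B=\operatorname{diag}((1-p_k)W_{kk}).
$$
The Hessian of $J$ on $S$ is $Q-B$, so the optimality conditions read
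$$
(Q+W)\bar x=f\ \text{ on }S,\qquad Q\succeq B. \tag{2.1}
$$
Sections 4 and 5 show that the local convergence factors of the two schemes are
$$
r_1=\max_{v\ne0}\frac{\langle Bv,v\rangle}{\langle Qv,v\rangle},\qquad
r_2=\max_{v\ne0}\frac{\langle (W+B)v,v\rangle}{\langle (Q+W)v,v\rangle}.
$$
If $p_k\le p$ on $S$, then $B\preceq W+B\preceq\frac{2-p}{1-p}B$. Consequently
$$
r_1\le r_2,\qquad \frac1{r_2}-1\ \ge\ \frac{1-p}{2-p}\Big(\frac1{r_1}-1\Big). \tag{2.2}
$$
The second relation is an equality for a constant exponent. It is also an equality for the pair $\rho_1(p),\rho_2(p)$.

We begin with a bound that holds for every operator. It is a quantitative form, for global minimizers, of the fourth-derivative argument in [9].

**Proposition 2.1.** *Let $\bar x$ be a minimizer with $s$ nonzero entries, and let $p_k\le p<1$ on $S$. Then $1-r_1\ge\Lambda^{-s}$, where $\Lambda=7+3/(1-p)$.*

*Proof.* For $0<q<1$ and $u>0$ put
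$$
\chi_q(u)=\frac{2-(1+u)^q-|1-u|^q}{q(1-q)u^2}.
$$
For $u\le1$, the binomial series gives $\chi_q(u)\ge1+u^2/6$. For $u>1$, the numerator is at least $2-2u^q\ge-2q(u-1)$, so $\chi_q(u)\ge-1/(2(1-q))$.

Fix $v\in\mathbb R^S$. Number its nonzero entries so that $u_k=|v_k/\bar x_k|$ is nonincreasing. Put $d_k=B_{kk}v_k^2$ and $\gamma=\langle(Q-B)v,v\rangle\ge0$. The inequality $J(\bar x+v/u_j)+J(\bar x-v/u_j)\ge2J(\bar x)$ gives
$$
\gamma\ge\sum_kd_k\big(\chi_{p_k}(u_k/u_j)-1\big)\ge\frac{d_j}6-\frac{\Lambda-1}6\sum_{k<j}d_k .
$$
Thus $\gamma+\sum_{k\le j}d_k\le\Lambda(\gamma+\sum_{k<j}d_k)$. By induction, $\langle Qv,v\rangle\le\Lambda^s\gamma$. ∎

To use (A2), we introduce
$$
g_q(z)=\frac{1-qz+\frac q2z^2-|1-z|^q}{q(2-q)}=\frac{z^2}2+\psi_q(z).
$$
By Taylor's formula, $\psi_q(z)=\frac{1-q}2\int_0^z(z-\tau)^2(1-\tau)^{q-3}\,d\tau$ for $z\le1$. Hence $\psi_q\le0$ on $(-\infty,0]$, while on $[0,1]$ it is increasing and
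$$
\frac{\psi_q(z)}{1-q}\ \ge\ \frac{\psi_p(z)}{1-p}\ \ge\ \frac{z^3}6\qquad(0<q\le p<1). \tag{2.3}
$$

**Lemma 2.2.** *Assume (A2). Then $J(|x|)\le J(x)$ for all $x$, and every minimizer is nonnegative.*

*Let $\bar x\ge0$ have finite support $S$ and satisfy the equation in (2.1). For $z\in\mathbb R^S$ put $D(z)=\langle(Q+W)\bar xz,\bar xz\rangle$ and $\nu_k=\alpha p_k(2-p_k)\bar x_k^{p_k}$. With the convention $z_0=0$,*
$$
D(z)=\sum_{j<k\text{ in }S\cup\{0\}}c_{jk}(z_j-z_k)^2\quad\text{with }c_{jk}\ge0,
\qquad \langle(W+B)\bar xz,\bar xz\rangle=\sum_{k\in S}\nu_kz_k^2, \tag{2.4}
$$
*and*
$$
J(\bar x(1-z))-J(\bar x)=\tfrac12D(z)-\sum_{k\in S}\nu_kg_{p_k}(z_k). \tag{2.5}
$$

*Proof.* Expanding $\|Ax-y\|^2$ shows that $J(|x|)\le J(x)$. So if $\bar x$ is a minimizer, then $|\bar x|$ is one too. Both solve (2.1) with the same positive definite matrix, and therefore they coincide.

The symmetric matrix of $D$ has off-diagonal entries $\bar x_jQ_{jk}\bar x_k$ and row sums $\bar x_kf_k$. This gives the first formula in (2.4), with $c_{jk}=-\bar x_jQ_{jk}\bar x_k$ and $c_{0k}=\bar x_kf_k$. The second is immediate. By (2.1), the left-hand side of (2.5) equals
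$$
\tfrac12\langle Q\bar xz,\bar xz\rangle-\alpha\sum_{k\in S}\bar x_k^{p_k}\big(1-p_kz_k-|1-z_k|^{p_k}\big).
$$
Adding and subtracting $\frac12\langle W\bar xz,\bar xz\rangle$ yields (2.5). ∎

In particular, $r_2=\max_{z\ne0}\sum_k\nu_kz_k^2/D(z)$. Formula (2.5) does not require (A2).

*Remark 1.* The upper bounds proved below under (A2) hold at any minimizer with $\bar x_jQ_{jk}\bar x_k\le0$ for $j\ne k$ and $\bar x_kf_k\ge0$ on $S$. To see this, delete the columns of $A$ outside $S$ and multiply the others by $\operatorname{sign}\bar x_k$. The right-hand side used in the experiment of [7] changes sign, so it is covered only when this condition holds.

## 3. A Hardy inequality via nonlinear truncation

At a minimizer, (2.5) is nonnegative. For small $z$ this gives only $r_2\le1$. We obtain more by truncating a given $z$ at all levels and averaging.

Fix $p\in(0,1)$. For $0\le z\le1$ put
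$$
P(z)=\frac2{2+p}\big((1-z)^{p/2}-(1-z)\big),\qquad \Pi(z)=\int_0^zP .
$$
For $m>1$ and $t\ge0$ put
$$
\beta=\frac2{2-p},\qquad \eta(t)=1-(1-t^m)_+^{\beta},\qquad E=\int_0^\infty\eta'(t)^2\,\frac{dt}t .
$$
The function $\eta$ is $C^1$ with values in $[0,1]$. The condition $m>1$ is what makes $E$ finite.

**Lemma 3.1.** *One has*
$$
\Pi-\tfrac12P^2=\tfrac14\rho_2(p)\,g_p\quad\text{on }[0,1]. \tag{3.1}
$$
*Moreover, with $\theta=m(2+p)/(2(2-p))$,*
$$
\frac2E\int_0^\infty g_p(\eta(t))\,\frac{dt}{t^3}=\frac1{\rho_2(p)}\cdot\frac{2\theta-1}{\theta^2}. \tag{3.2}
$$

*Proof.* Write $\sigma=1-z$ and $c=2/(2+p)$. Then $\Pi=c^2(1-\sigma^{1+p/2})-\frac c2(1-\sigma^2)$. Hence
$$
\Pi-\tfrac12P^2=\tfrac{c^2}2\big(1-\tfrac p2+\tfrac p2\sigma^2-\sigma^p\big),
$$
which is (3.1).

Differentiation shows that $t\eta'(t)=2\theta P(\eta(t))$ for all $t>0$. Put $I=\int_0^\infty P(\eta)^2t^{-3}dt$, so that $E=4\theta^2I$. Integration by parts gives
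$$
\int_0^\infty\Pi(\eta)\,t^{-3}dt=\tfrac12\int_0^\infty P(\eta)\,\eta'\,t^{-2}dt=\theta I.
$$
The boundary term at $0$ vanishes because $\Pi(\eta(t))=O(t^{2m})$. Now (3.2) follows from (3.1). ∎

**Lemma 3.2.** *For $0\le a<b$,*
$$
\int_0^\infty\big(\eta(b/\lambda)-\eta(a/\lambda)\big)^2\lambda\,d\lambda\le E\,(b-a)^2 . \tag{3.3}
$$
*If $p=2/3$ and $m\le3/2$, then $E\le3/(m-1)$, and $E$ may be replaced in (3.3) by $E-\frac1{12}(1-a/b)^2$.*

*Proof.* For each $\sigma>0$, the function $k_\sigma(\lambda)=\eta'(\sigma/\lambda)/\lambda$ has squared norm $E$ in $L^2(\lambda\,d\lambda)$. The left-hand side of (3.3) equals
$$
\Big\|\int_a^bk_\sigma\,d\sigma\Big\|^2=E(b-a)^2-\frac12\int_a^b\!\!\int_a^b\|k_\sigma-k_\tau\|^2\,d\sigma\,d\tau ,
$$
which proves (3.3).

In the special case, $\eta'(t)^2/t=\frac94m^2t^{2m-3}(1-t^m)$ on $(0,1)$. This gives the bound for $E$, and also $\eta'(t)^2/t\ge2(1-t)$. Since $k_\tau$ vanishes on $(0,\tau)$, we get for $\sigma<\tau\le b$
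$$
\|k_\sigma-k_\tau\|^2\ge\int_{\sigma/\tau}^1\eta'(t)^2\frac{dt}t\ge\frac{(\tau-\sigma)^2}{b^2}.
$$
The double integral of $(\tau-\sigma)^2$ over $[a,b]^2$ is $(b-a)^4/6$, and the claim follows. ∎

We come to the main inequality.

**Theorem 3.3.** *Assume (A2), let $\bar x$ be a minimizer, and let $0<p<2/3$. If $v\in\mathbb R^S$ vanishes wherever $p_k>p$, then*
$$
\langle Bv,v\rangle\le\rho_1(p)\langle Qv,v\rangle,\qquad
\langle(W+B)v,v\rangle\le\rho_2(p)\langle(Q+W)v,v\rangle. \tag{3.4}
$$
*In particular, if $p_k\le p$ on $S$, then $r_1\le\rho_1(p)$, $r_2\le\rho_2(p)$, and*
$$
Q-B\succeq\Big(\frac{2-3p}{2-p}\Big)^2Q .
$$

*Proof.* Replacing $v$ by $|v|$ does not increase $\langle Qv,v\rangle$ and does not change the diagonal forms. So we may assume $z=v/\bar x\ge0$. Choose
$$
m=\frac{2(2-p)}{2+p}.
$$
Then $\theta=1$, and $m>1$ precisely because $p<2/3$.

For every $\lambda>0$, minimality and (2.5) give
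$$
\tfrac12D(\eta(z/\lambda))\ge\sum_k\nu_k\,g_{p_k}(\eta(z_k/\lambda)). \tag{3.5}
$$
Integrate against $\lambda\,d\lambda$. On the left, apply (3.3) to each term of (2.4). On the right, substitute $t=z_k/\lambda$. The result is
$$
D(z)\ge\sum_kK_{p_k}\nu_kz_k^2,\qquad K_q=\frac2E\int_0^\infty g_q(\eta(t))\frac{dt}{t^3}.
$$
By (3.2), $K_p=1/\rho_2(p)$.

It remains to compare different exponents. Put $a_0=E^{-1}\int_0^\infty\eta^2t^{-3}dt$. Inequality (3.3) with $a=0$ and $b=1$ shows that $a_0\le1$. For $q\le p$, (2.3) gives $K_q-a_0\ge\frac{1-q}{1-p}(K_p-a_0)$. Since $\frac{1-q}{1-p}\ge1$, it follows that
$$
K_q-1\ge\frac{1-q}{1-p}(K_p-1).
$$
Using $(1-p_k)\nu_kz_k^2=(2-p_k)B_{kk}v_k^2$, we conclude that
$$
\langle(Q-B)v,v\rangle=D(z)-\sum_k\nu_kz_k^2\ \ge\ \Big(\frac1{\rho_2(p)}-1\Big)\frac{2-p}{1-p}\,\langle Bv,v\rangle .
$$
The right-hand side equals $(1/\rho_1(p)-1)\langle Bv,v\rangle$ and is at least $(1/\rho_2(p)-1)\langle(W+B)v,v\rangle$. This proves (3.4). ∎

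It follows that a few large exponents can produce only a few slow modes.

**Corollary 3.4.** *Assume (A2), and let $p_{(j)}$ be the $j$-th largest exponent on the support of a minimizer. If $p_{(j)}<2/3$, the $j$-th largest eigenvalues of $Q^{-1}B$ and $(Q+W)^{-1}(W+B)$ are at most $\rho_1(p_{(j)})$ and $\rho_2(p_{(j)})$, respectively.*

*Proof.* For $p=p_{(j)}$, (3.4) holds on a subspace of codimension at most $j-1$. Apply the Courant–Fischer principle. ∎

*Remark 2.* The proof compares $\bar x$ only with the vectors
$$
x^\lambda_k=\bar x_k\Big(1-\big(|v_k|/(\lambda\bar x_k)\big)^{m}\Big)_+^{\beta},\qquad k\in S,\ \lambda>0 .
$$
Suppose that a nonnegative stationary point violates (3.4) for an admissible $v$. Then $J(x^\lambda)<J(\bar x)$ for some $\lambda$. A slow mode thus certifies that the point is not globally optimal, and it gives a curve on which a better point lies.

*Remark 3.* The bound for $r_2$ extends to other smooth increasing concave penalties $\sum_k\phi_k(|x_k|)$. Put $\mu_k(t)=\phi_k'(t)/t-\phi_k''(t)$, and set $W_{kk}=\alpha\phi_k'(\bar x_k)/\bar x_k$, $B_{kk}=-\alpha\phi_k''(\bar x_k)$ and $\nu_k=\alpha\bar x_k^2\mu_k(\bar x_k)$. For $z_k\in[0,1]$, the term $\nu_kg_{p_k}(z_k)$ in (2.5) becomes
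$$
\alpha\bar x_k^2\int_{1-z_k}^1\sigma\int_\sigma^1\mu_k(\tau\bar x_k)\,\frac{d\tau}\tau\,d\sigma .
$$
If $t^{2-p}\mu_k(t)$ is nonincreasing, this is at least $\nu_kg_p(z_k)$. For $p<2/3$, the averaging step then gives $r_2\le\rho_2(p)$. This covers the second penalty tested in [7], namely $\phi_k(t)=\log(1+t^{q})$ with $q=p_k\le p$, for which $\mu_k(t)=qt^{q-2}(2-q+2t^q)/(1+t^q)^2$.

At the critical exponent, the strictness of (3.3) still gives a polynomial gap.

**Proposition 3.5.** *Assume (A2). If a minimizer has $s$ nonzero entries and $p_k\le2/3$ on $S$, then $1-r_2\ge(24s)^{-4}$.*

*Proof.* Let $z$ maximize $\sum_k\nu_kz_k^2/D(z)$. We may take $z\ge0$. Writing $D(\cdot,\cdot)$ for the bilinear form, we have $r_2D(z,\zeta)=\sum_k\nu_kz_k\zeta_k$ for all $\zeta$.

Put $h=1/(2s)$, and let $\omega(\tau)$ be the length of $[0,\tau]\cap\bigcup_k[(1-h)z_k,z_k]$. Each interval contributes at most $h\tau$, so $\omega(\tau)\le\tau/2$. Hence $D(z,\omega(z))\le\frac12D(z)$.

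Call a pair $j,k$ short if $|z_j-z_k|\le h\max(z_j,z_k)$. In the representation (2.4), all terms of $D(z,\omega(z))$ are nonnegative. For short pairs they equal the corresponding terms of $D(z)$. So the remaining pairs carry at least half of $D(z)$.

Now take $p=2/3$ and $m=1+\delta$ with $\delta=h^2/144$, so that $\theta=m$ and $\rho_2(p)=1$. Integrate (3.5), using $g_{p_k}\ge g_{2/3}$, (3.2) and the refined form of (3.3). This gives
$$
(1-\delta^2)\sum_k\nu_kz_k^2\le\Big(1-\frac{h^2}{24E}\Big)D(z)\le(1-2\delta^2)D(z).
$$
Therefore $r_2\le1-\delta^2$, and $\delta=(24s)^{-2}$. ∎

## 4. Iteratively reweighted quadratic regularization

The monotone algorithm of [7, Section 5] is
$$
A^*Ax^{n+1}+\operatorname{diag}\Big(\frac{\alpha p_k}{\max(\varepsilon,|x_k^n|)^{2-p_k}}\Big)x^{n+1}=f. \tag{4.1}
$$
Put $V_\varepsilon(x)=\operatorname{diag}(\max(\varepsilon,|x_k|)^{2-p_k}/(\alpha p_k))$. Then (4.1) reads $x^{n+1}=T_\varepsilon(x^n)$, where
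$$
T_\varepsilon(x)=(I+V_\varepsilon(x)A^*A)^{-1}V_\varepsilon(x)f .
$$
This formula also makes sense for $\varepsilon=0$, because $VA^*A$ has nonnegative spectrum for every bounded diagonal $V\ge0$.

### 4.1. Convergence properties

Given a minimizer $\bar x$, we use the equivalent norm on $\ell^2$ defined by $\|v\|_*^2=\langle(Q+W)v_S,v_S\rangle+\|v_{S^c}\|^2$. Proposition 2.1 and (2.2) show that $r_2<1$.

**Theorem 4.1.** *Let $\bar x$ be a minimizer and $r_2<r<1$. There are $\delta,\varepsilon_0>0$ such that, for every $\varepsilon\in[0,\varepsilon_0]$, the map $T_\varepsilon$ is a contraction with constant $r$ of the ball $\|x-\bar x\|_*\le\delta$ into itself. Its fixed point tends to $\bar x$ as $\varepsilon\to0$. No constant $r<r_2$ has this property.*

*In particular, if (A2) holds and $p_k\le p<2/3$ on $S$, then every $r\in(\rho_2(p),1)$ is admissible.*

*Proof.* The map $\mathcal T(V)=(I+VA^*A)^{-1}Vf$ is $C^1$ from an $\ell^\infty$-neighbourhood of $\bar V=V_0(\bar x)$ to $\ell^2$. It satisfies $\mathcal T(\bar V)=\bar x$ and
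$$
\mathcal T'(\bar V)\dot V=(I+\bar VA^*A)^{-1}\dot V(f-A^*A\bar x).
$$

Let $\delta$ be small, $\varepsilon\le\delta$ and $\|x-\bar x\|_*\le\delta$. For $k\in S$, the $k$-th entry of $V_\varepsilon(x)$ is smooth and independent of $\varepsilon$, with derivative $(2-p_k)\bar V_{kk}/\bar x_k$ at $\bar x_k$. For $k\notin S$, this entry is $O(\delta)$ and has Lipschitz constant $O(\delta^{1-\sup_jp_j})$, uniformly in $k$ and $\varepsilon$.

Define $Lv=(Q+W)^{-1}(W+B)v_S$, extended by zero. Since $f-A^*A\bar x=W\bar x$ on $S$, the preceding facts show that $T_\varepsilon-L$ has Lipschitz constant $o(1)$ on the ball as $\delta\to0$, uniformly in $\varepsilon\le\delta$. The operator $L$ is self-adjoint for $\|\cdot\|_*$ and has norm $r_2$. This gives the Lipschitz constant $r$ for small $\delta$ and excludes constants below $r_2$.

Finally, $T_\varepsilon(\bar x)\to\bar x$ as $\varepsilon\to0$. So the ball is invariant for small $\varepsilon$, and the fixed points converge to $\bar x$. ∎

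Once the support is known, the rate holds from the first step.

**Proposition 4.2.** *Assume (A2), and let $\bar x$ be a minimizer with $p_k\le p<2/3$ on $S$. Run (4.1) on the columns in $S$, with $0\le\varepsilon\le\min_{k\in S}\bar x_k$, starting from the least squares solution $x^0=Q^{-1}f_S$. Then*
$$
\|A(x^n-\bar x)\|\le2\rho_2(p)^n\|y\|\qquad\text{for all }n\ge0 .
$$

*Proof.* Write $W(x)$ for the diagonal matrix in (4.1). A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. By the resolvent identity, $(Q+W')^{-1}f_S$ therefore decreases when the nonnegative diagonal matrix $W'$ increases. Induction gives $x^n\ge x^{n+1}\ge\bar x$.

Put $e^n=x^n-\bar x$. Convexity of $t\mapsto t^{p_k-1}$ yields
$$
(Q+W)e^{n+1}=(W-W(x^n))x^{n+1}\le(W-W(x^n))x^n\le(W+B)e^n .
$$
Pair this with $e^{n+1}\ge0$. The Cauchy–Schwarz inequality and (3.4) give $\|e^{n+1}\|_*\le\rho_2(p)\|e^n\|_*$.

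Since $W\preceq3B\preceq3Q$, we have $\|e^0\|_*\le2\|Ae^0\|$. The vector $Ae^0$ is an orthogonal projection of $y-A\bar x$, and $\|y-A\bar x\|\le\|y\|$ because $J(\bar x)\le J(0)$. ∎

### 4.2. The worst-case rate

Examples are obtained by reversing Lemma 2.2.

**Lemma 4.3.** *Let $0=t_0<t_1<\dots<t_s$, let $\nu_1,\dots,\nu_s>0$, and put*
$$
D(z)=\sum_{k=1}^s\frac{(z_k-z_{k-1})^2}{t_k-t_{k-1}},\qquad z_0=0.
$$
*Suppose that*
$$
\tfrac12D(z)\ge\sum_k\nu_kg_p(z_k)\qquad\text{whenever }0\le z_1\le\dots\le z_s\le1. \tag{4.2}
$$
*Then there is a problem (1.1) on $\mathbb R^s$ with $p_k=p$ and tridiagonal $A^*A$ which satisfies (A2) and has a minimizer with $r_2=\max_{z\ne0}\sum_k\nu_kz_k^2/D(z)$.*

*Proof.* Replacing $z\in[0,1]^s$ by its running maximum does not increase $D$ and does not decrease the right-hand side. So (4.2) holds on $[0,1]^s$. Letting $z\to0$ and using $D(|z|)\le D(z)$, we get $D(z)\ge\sum_k\nu_kz_k^2$ for all $z$. Since $g_p(t)\le t^2/2$ for $t\le0$ and $D(z)\ge D(z^+)+D(z^-)$, inequality (4.2) holds for all $z\le1$.

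Take $\alpha=1$ and define $\bar x>0$ by $p(2-p)\bar x_k^p=\nu_k$. Define $Q$ by $\langle Qv,v\rangle=D(v/\bar x)-\langle Wv,v\rangle$. This matrix is tridiagonal, has nonpositive off-diagonal entries, and satisfies $Q\succeq B\succ0$. Put
$$
f=(Q+W)\bar x=\frac{e_1}{t_1\bar x_1},\qquad A=Q^{1/2},\qquad y=A^{-1}f.
$$
Then (A2) holds. By (2.5), $\bar x$ minimizes $J$ among nonnegative vectors, and hence globally. ∎

Let $R(p,s)$ be the supremum of $r_2$ over all problems satisfying (A2) and all their minimizers with $|S|\le s$ and $p_k\le p$ on $S$.

**Theorem 4.4.** *The following hold for all $s\ge1$.*

*(i) If $0<p<2/3$, then $(1-5s^{-1/2})\rho_2(p)\le R(p,s)\le\rho_2(p)$.*

*(ii) If $p=2/3$, then $(24s)^{-4}\le1-R(p,s)\le5s^{-1/2}$.*

*(iii) If $2/3<p<1$, then $e^{-Cs}\le1-R(p,s)\le Ce^{-cs}$, where $c,C>0$ depend only on $p$.*

*The lower bounds for $R$ are realized by constant exponents and tridiagonal matrices.*

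*Proof.* The upper bounds for $R$ follow from Theorem 3.3, Proposition 3.5, and Proposition 2.1 together with (2.2).

For the lower bounds, identify a vector $z$ with the piecewise linear function that has the values $z(t_k)=z_k$ and is constant after $t_s$. Then $z(0)=0$ and $D(z)=\int_0^\infty z'^2$.

*The case $p\le2/3$.* Let $z$ be nondecreasing with values in $[0,1]$. Integrate the inequality
$$
\tfrac12z'^2\ge\frac{z'P(z)}t-\frac{P(z)^2}{2t^2}.
$$
Integration by parts and (3.1) give
$$
\tfrac12D(z)\ge\int_0^\infty\big(\Pi(z)-\tfrac12P(z)^2\big)\frac{dt}{t^2}=\frac{\rho_2(p)}4\int_0^\infty g_p(z)\frac{dt}{t^2}.
$$
Take $t_k=\vartheta^k$ for $k\ge1$, where $\vartheta=1+s^{-1/2}$. Since $g_p(z(t))$ is nondecreasing, (4.2) holds with $\nu_k=\frac14\rho_2(p)(t_k^{-1}-t_{k+1}^{-1})$. For $z_k=\sqrt{t_k}$ we find
$$
\sum_k\nu_kz_k^2=\frac{\rho_2(p)\sqrt s}{4\vartheta},\qquad
D(z)=1+(s-1)\frac{\sqrt\vartheta-1}{\sqrt\vartheta+1}\le1+\frac{\sqrt s}4 .
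$$
The quotient is at least $(1-5s^{-1/2})\rho_2(p)$. As $\rho_2(2/3)=1$, this completes (i) and (ii).

*The case $p>2/3$.* Let $P$, $\Pi$ and $\psi=\psi_{2/3}$ now belong to the exponent $2/3$. Put $F(z)=z/2-P(z)$ and $\Phi(z)=\int_0^zF$. Identity (3.1) becomes
$$
\tfrac12zF-\Phi-\tfrac12F^2=\tfrac14\psi. \tag{4.3}
$$
Since $P'(0)=1/2$, we have $F(z)=O(z^2)$. By (2.3), there is a constant $C_0$ with $|zF(z)|\le C_0\psi(z)$ on $[0,1]$. Because $3(1-p)<1$, we can fix $\delta\in(0,1/4)$ with
$$
3(1-p)\big(\tfrac14+4\delta\big)\le\tfrac14-2C_0\delta. \tag{4.4}
$$

Let $H$ be the piecewise linear interpolant of the strictly concave function $\min(t^{1/2+\delta},t^{1/2-\delta})$ at the points $\tau_j=\vartheta^j$, $j\in\mathbb Z$. Put $w=H'/H$. By scaling, we can fix $\vartheta>1$ so close to $1$ that $|tw(t)-\frac12|\le2\delta$ for all $t$.

Between the nodes, $w'=-w^2$. At $\tau_j$, the function $w$ drops by some amount $\nu_j>0$. Therefore
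$$
\sum_{\tau_j>t}\nu_j=w(t+)-\int_t^\infty w^2\le\Big(\frac14+4\delta\Big)\frac1t. \tag{4.5}
$$
For every Lipschitz, eventually constant function $z$ with $z(0)=0$, integration by parts gives
$$
\int_0^\infty z'^2-\sum_j\nu_jz(\tau_j)^2=\int_0^\infty(z'-wz)^2. \tag{4.6}
$$

Suppose also that $z$ is nondecreasing with values in $[0,1]$. Apply $\frac12a^2\ge-ab-\frac12b^2$ with $a=z'-wz$ and $b=F(z)/t$. Integrating by parts and using (4.3), we obtain
$$
\frac12\int_0^\infty(z'-wz)^2\ge\int_0^\infty\big(tw\,zF(z)-\Phi(z)-\tfrac12F(z)^2\big)\frac{dt}{t^2}
\ge\Big(\frac14-2C_0\delta\Big)\int_0^\infty\psi(z)\frac{dt}{t^2}.
$$
On the other hand, $\psi_p\le3(1-p)\psi$ by (2.3). Since $\psi(z(t))$ is nondecreasing, (4.5) and the layer cake formula give
$$
\sum_j\nu_j\psi_p(z(\tau_j))\le3(1-p)\Big(\frac14+4\delta\Big)\int_0^\infty\psi(z)\frac{dt}{t^2}.
$$
Combining these estimates with (4.4) and (4.6), we get $\frac12\int_0^\infty z'^2\ge\sum_j\nu_jg_p(z(\tau_j))$. All summands are nonnegative, so (4.2) holds for the $2n+1$ nodes with $|j|\le n$.

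Now test with the vector $z_j=H(\tau_j)$, $|j|\le n$. Its interpolant equals $H$ on $[\tau_{-n},\tau_n]$. Summation by parts gives
$$
D(z)-\sum_{|j|\le n}\nu_jz_j^2
=z_{-n}^2\big(\tau_{-n}^{-1}-w(\tau_{-n}-)\big)+z_n^2\,w(\tau_n+)\le2\vartheta^{-2\delta n}.
$$
Also $D(z)\ge\int_0^1z'^2\ge1$, because $z(0)=0$ and $z(1)=1$. Lemma 4.3 thus provides a minimizer with $2n+1$ nonzero entries and $1-r_2\le2\vartheta^{-2\delta n}$. This completes (iii). ∎

The sign condition on the data cannot be dropped, however small the exponent.

**Proposition 4.5.** *For every $p\in(0,1)$ there are $c,C>0$ with the following property. For each $s$, there is a problem on $\mathbb R^s$ with $p_k=p$, in which $A^*A$ is a tridiagonal M-matrix, that has a minimizer with $1-r_2\le1-r_1\le Ce^{-cs}$.*

*Proof.* Put
$$
\omega(z)=\frac{2(1-pz-|1-z|^p)}{p(1-p)z^2},\qquad\omega(0)=1 .
$$
There are $C_1,Z>0$ such that $|\omega(z)-1|\le C_1\min(1,|z|)$ for all $z$, and $\omega(z)\le\frac12$ for $|z|\ge Z$. Given $t\ne0$, let $j\ge1$ be the least index with $2^j|t|\ge Z$. For $\sigma\in(\frac12,1)$,
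$$
\sum_{k\ge1}\sigma^k\big(\omega(2^kt)-1\big)\le\sigma^j\Big(\frac{2C_1Z}{2\sigma-1}-\frac1{2(1-\sigma)}\Big).
$$
Fix $\sigma$ so that the bracket is negative. The sum over $k\le s$ is then at most $\gamma=C_1\sigma^{s+1}/(1-\sigma)$, for every $t$.

Take $\alpha=1$. Choose $\bar x>0$ so that $v_k=2^k\bar x_k$ satisfies $B_{kk}v_k^2=\sigma^k$. For $K>0$ define
$$
\langle Qu,u\rangle=a\|u\|^2+KN(u),\qquad N(u)=\sum_{k<s}\Big(\frac{u_{k+1}}{v_{k+1}}-\frac{u_k}{v_k}\Big)^2,
$$
where $a\|v\|^2=\sum_{k\le s}\sigma^k+2\gamma$. Put $A=Q^{1/2}$ and $y=A^{-1}(Q+W)\bar x$. By (2.5),
$$
2J(\bar x-u)-2J(\bar x)=KN(u)+\Theta(u),\qquad
\Theta(u)=a\|u\|^2-\sum_kB_{kk}u_k^2\,\omega(u_k/\bar x_k).
$$
The function $\Theta$ is continuous and coercive, and it is smooth near $0$ with vanishing gradient at $0$. On the kernel $\mathbb Rv$ of $N$, it satisfies $\Theta(tv)\ge\gamma t^2$.

Hence $K_0N+\Theta$ has a positive definite Hessian at $0$ for some $K_0$, and it is positive on a punctured open ball. The part of $\{\Theta\le0\}$ outside this ball is compact and misses $\mathbb Rv$. So $KN+\Theta\ge0$ everywhere for large $K$. Then $\bar x$ is a minimizer, and testing with $v$ gives $1-r_1\le2\gamma/\sigma$. ∎

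### 4.3. M-matrix example

Let $\Omega=(0,1)^d$, and let $A^*A$ be the finite difference Dirichlet Laplacian with mesh size $h$. For $d=2$ this is the matrix used in [7]. Let $A^*y$ consist of the nodal values of a function $f\in C(\overline\Omega)$ with $f\ge0$, and let $p_k=p<2/3$. Theorem 3.3 gives bounds that are independent of $h$. We show that they can be exact in the limit.

Regard the minimizers $\bar x_h$ as piecewise constant functions. Call $\xi\in\Omega$ a *flat point* of $u\in L^2(\Omega)$ if, for some unit vector $e$ and some radii $\lambda_j\to0$,
$$
\lambda_j^{-\beta}u(\xi+\lambda_j\,\cdot\,)\to c_*\langle\,\cdot\,,e\rangle_+^\beta\quad\text{in }L^2_{\rm loc}(\mathbb R^d),
\qquad c_*^{2-p}=2\alpha/\beta^2 .
$$

**Proposition 4.6.** *Suppose that $\bar x_h\to u$ in $L^2(\Omega)$ along a sequence $h\to0$, and that $u$ has a flat point. Then $r_1\to\rho_1(p)$ and $r_2\to\rho_2(p)$ along this sequence.*

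*Proof.* Put $r=\liminf r_2$. Insert the nodal values of $\zeta\in C_c^\infty(\Omega)$ into $\sum_k\nu_kz_k^2\le r_2D(z)$. In (2.4) we have $c_{jk}=h^{-2}\bar x_j\bar x_k$ for neighbouring nodes and $c_{0k}=f_k\bar x_k$. Multiplying by $h^d$ and using the $L^2$ convergence, we obtain
$$
\alpha p(2-p)\int u^p\zeta^2\le r\int\big(u^2|\nabla\zeta|^2+fu\zeta^2\big).
$$

Rescale at the flat point. Since $p\beta=2\beta-2<\beta$, the term containing $f$ disappears in the limit. With $t=\langle\,\cdot\,,e\rangle$, this gives
$$
\frac{2p}{2-p}\int t_+^{2\beta-2}\zeta^2\le r\int t_+^{2\beta}|\nabla\zeta|^2\qquad\text{for all }\zeta\in C_c^\infty(\mathbb R^d).
$$
By the sharp one-dimensional Hardy inequality, the infimum of $\int t^{2\beta}\zeta'^2\big/\int t^{2\beta-2}\zeta^2$ over $C_c^\infty(0,\infty)$ is $(2\beta-1)^2/4$. Multiplying by wide cutoffs in the directions orthogonal to $e$, we conclude that
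$$
r\ge\frac{2p}{2-p}\cdot\frac4{(2\beta-1)^2}=\rho_2(p).
$$
Theorem 3.3 gives the opposite bound. The claim for $r_1$ follows from equality in (2.2). ∎

*Remark 4.* By standard compactness and Γ-convergence, subsequences of $(\bar x_h)$ converge in $L^2$ to minimizers of $\int\frac12|\nabla u|^2-fu+\alpha|u|^p$ on $H^1_0(\Omega)$. Where $f$ vanishes, this is the Alt–Phillips functional. In the plane, all its blow-ups at free boundary points are flat (see [2] and the introduction of [15]). So for $d=2$, Proposition 4.6 applies whenever $\partial\{u>0\}$ meets $\Omega\setminus\operatorname{supp}f$. The limiting factors then depend on neither $f$ nor $\alpha$.

## 5. Iteratively reweighted $\ell^1$-minimization

As in [7, Section 6], we work here in finite dimension. The scheme is
$$
x^{n+1}\in\operatorname*{argmin}_x\ \tfrac12\|Ax-y\|^2+\alpha\sum_kp_k(|x_k^n|+\varepsilon)^{p_k-1}|x_k|. \tag{5.1}
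$$

**Theorem 5.1.** *Let $\bar x$ be a minimizer.*

*(i) Let $r_1<r<1$. For all small $\varepsilon>0$, the iteration (5.1) is a contraction with constant $r$ of a fixed ball around $\bar x$ into itself, in the norm $(\langle Qv_S,v_S\rangle+\|v_{S^c}\|^2)^{1/2}$. Its fixed point tends to $\bar x$ as $\varepsilon\to0$. No constant $r<r_1$ has this property.*

*(ii) Assume (A2) and $p_k\le p<2/3$ on $S$. Run (5.1) on the columns in $S$, with $\varepsilon=0$ and $x^0=Q^{-1}f_S$. Then $\|A(x^n-\bar x)\|\le\rho_1(p)^n\|y\|$ for all $n$.*

*(iii) The supremum of $r_1$ over all problems with (A2) and $p_k\le p$ equals $\rho_1(p)$ if $p<2/3$, and equals $1$ if $2/3\le p<1$.*

*Proof.* (i) For $x^n$ near $\bar x$ and small $\varepsilon$, define $u$ by $u_{S^c}=0$ and
$$
u_S=Q^{-1}\big(f_k-\alpha p_k\operatorname{sign}(\bar x_k)(|x_k^n|+\varepsilon)^{p_k-1}\big)_{k\in S}. \tag{5.2}
$$
By (2.1), $u$ is close to $\bar x$ and has the same signs. So it satisfies the optimality condition of (5.1) on $S$. Outside $S$, the weights tend to infinity as $(x^n,\varepsilon)\to(\bar x,0)$, so the optimality condition holds there with strict inequality. Since $Q\succ0$, it follows that $u$ is the unique solution of (5.1).

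The map (5.2) is $C^1$ in $(x^n,\varepsilon)$. At $(\bar x,0)$ it has the value $\bar x$, and its derivative in $x^n$ is $v\mapsto Q^{-1}Bv_S$, which has norm $r_1$. We conclude as in Theorem 4.1.

(ii) We have $x^0\ge\bar x$. If $x^n\ge\bar x$, then (5.2) gives $u_S\ge\bar x_S>0$, so $x^{n+1}=u$. By convexity of $t\mapsto t^{p_k-1}$, the errors satisfy $Qe^{n+1}\le Be^n$. Pairing with $e^{n+1}\ge0$ and using (3.4) gives $\|Ae^{n+1}\|\le\rho_1(p)\|Ae^n\|$. As before, $\|Ae^0\|\le\|y\|$.

(iii) Combine Theorem 3.3 with the examples in Theorem 4.4, for which equality holds in (2.2). ∎

*Remark 5.* The same constant controls sensitivity to the data. By the implicit function theorem, $\bar x$ lies on a smooth branch $x(y)$ of stationary points with support $S$. The derivative of $y\mapsto Ax(y)$ is $A_S(Q-B)^{-1}A_S^*$, which has norm $1/(1-r_1)$. Under the assumptions of (ii), this is at most $\big((2-p)/(2-3p)\big)^2$, which equals $9$ for $p=1/2$. For $p\ge2/3$ there is no uniform bound.

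## 6. Conclusions

For M-matrices and nonnegative data, exponents bounded by $p<2/3$ make every global minimizer uniformly nondegenerate. Both monotone schemes then have local convergence factors bounded by the sharp constants (1.2). At $p=2/3$ the gap can close polynomially in the size of the support, and above $2/3$ it can close exponentially. This gives one criterion for choosing flexible exponents: by Corollary 3.4, the number of modes slower than $\rho_2(p)$ is at most the number of active exponents above $p$.

These results do not show that either scheme reaches a global minimizer from an arbitrary starting point, and they do not bound the time needed to find the support. The radius and the admissible range of $\varepsilon$ in Theorems 4.1 and 5.1 depend on the instance. The exact order of $1-R(2/3,s)$, which lies between $s^{-4}$ and $s^{-1/2}$, remains open.

## References

[1] M. Allain, J. Idier, and Y. Goussard. On global and local convergence of half-quadratic algorithms. *IEEE Trans. Image Process.*, 15:1130–1142, 2006.

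[2] H. W. Alt and D. Phillips. A free boundary problem for semilinear elliptic equations. *J. Reine Angew. Math.*, 368:63–107, 1986.

[3] R. D. Benguria and M. C. Depassier. Speed of fronts of the reaction-diffusion equation. *Phys. Rev. Lett.*, 77:1171–1173, 1996.

[4] X. Chen, F. Xu, and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*, 32:2832–2852, 2010.

[5] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.*, 63:1–38, 2010.

[6] D. Ghilli and K. Kunisch. On the monotone and primal-dual active set schemes for $\ell^p$-type problems, $p\in(0,1]$. arXiv:1709.06506.

[7] D. Ghilli, D. A. Lorenz, and E. Resmerita. Nonconvex flexible sparsity regularization: Theory and monotone numerical schemes. arXiv:2111.06281.

[8] K. P. Hadeler and F. Rothe. Travelling fronts in nonlinear diffusion equations. *J. Math. Biol.*, 2:251–263, 1975.

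[9] Y. Hu, C. Li, K. Meng, and X. Yang. Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems. arXiv:1708.07010.

[10] K. Ito and K. Kunisch. A variational approach to sparsity optimization based on Lagrange multiplier theory. *Inverse Problems*, 30:015001, 2014.

[11] D. A. Lorenz and E. Resmerita. Flexible sparse regularization. *Inverse Problems*, 33(1), 2016. arXiv:1601.04429.

[12] M. Lucia, C. B. Muratov, and M. Novaga. Linear vs. nonlinear selection for the propagation speed of the solutions of scalar reaction-diffusion equations invading an unstable equilibrium. *Comm. Pure Appl. Math.*, 57:616–636, 2004.

[13] V. Maz'ya. *Sobolev Spaces with Applications to Elliptic Partial Differential Equations*. Second edition, Springer, 2011.

[14] M. Nikolova and M. K. Ng. Analysis of half-quadratic minimization methods for signal and image recovery. *SIAM J. Sci. Comput.*, 27:937–966, 2005.

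[15] O. Savin and H. Yu. Stable and minimizing cones in the Alt-Phillips problem. arXiv:2502.18192.

[16] H. Wang, H. Zeng, and J. Wang. Convergence rate analysis of proximal iteratively reweighted $\ell_1$ methods for $\ell_p$ regularization problems. arXiv:2007.05747.
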